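\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\afp}{\mathcal{O}_{AFP}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
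\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\zero}{\mathbf{0}}

\title{Projection-Free Online Convex Optimization with Approximate Feasibility:\\ Tight Oracle Complexity under Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with adversarial time-varying constraints when the fixed feasible set is available only through a linear optimization oracle (LOO), and actions may lie within distance $\epsilon\geq 0$ of it. We determine, up to absolute constants, the dimension-free number of LOO calls needed for prescribed regret, constraint violation and tolerance. Over $T$ rounds, $O(\sqrt{T})$ regret and $O(\sqrt{T\log T})$ violation take $\Theta(T^2)$ calls under exact feasibility, but only $\Theta(\epsilon^{-4}\log T)$ calls in total for small $\epsilon\geq\sqrt{\log T/T}$. If $O(\sqrt T)$ regret is required on every interval, the dependence on $T$ at fixed tolerance rises from $\log T$ to $\sqrt{T}$. Our algorithms are deterministic and first-order, and keep the tolerance in every round. Our lower bounds hold for arbitrary randomized algorithms that keep it only on average, against linear losses and constraints fixed in advance. In particular, with $T$ calls the $T^{3/4}$ barrier of projection-free learning can be moved entirely from the regret and the violation to the cumulative infeasibility, but it cannot be removed.
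\end{abstract}

\section{Introduction}\label{sec:intro}

In online convex optimization (OCO) with time-varying constraints, a learner picks an action $\vx_t\in\reals^n$ in each of $T$ rounds, and then learns a convex loss $f_t$ and a convex constraint function $g_t$. There are two kinds of constraints. The \emph{hard} constraint is membership in a fixed compact convex set $\mK$. The \emph{soft} constraints $g_t(\vx)\leq 0$ have to hold only in the long run. For an interval of rounds $I$, let $\widehat{\mK}_I=\{\vx\in\mK: g_t(\vx)\leq 0~\forall t\in I\}$ and let $g_t^+=\max\{g_t,0\}$. The regret and the violation on $I$ are
\begin{equation}\label{eq:metrics}
\Reg_I=\sum_{t\in I}f_t(\vx_t)-\min_{\vu\in\widehat{\mK}_I}\sum_{t\in I}f_t(\vu),
\qquad
\Viol_I=\sum_{t\in I}g_t^+(\vx_t).
\end{equation}
One asks for bounds on the entire sequence $I=[T]$ or, in the sense of adaptive regret \cite{HS09}, on every interval with $\widehat{\mK}_I\neq\emptyset$.

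If projections onto $\mK$ are available, regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$ are achievable on the entire sequence \cite{SV24}. Projection-free methods \cite{HK12} instead access $\mK$ through a linear optimization oracle (LOO). Garber and Kretzu \cite{GK24} developed such methods for time-varying constraints. With $T$ calls they obtained regret $\tilde O(T^{3/4})$ and violation $O(T^{7/8})$. Their bounds hold on every interval if subproblems involving the $g_t$ can be solved exactly, and on the entire sequence with first-order access. For the entire sequence, Wang, Wan and Zhang \cite{WWZ25} improved the bounds to $O(T^{3/4})$ and $O(T^{3/4}\log T)$, and Sarkar et al.\ \cite{Sarkar26} independently obtained $\tilde O(T^{3/4})$ for both.

The exponent $3/4$ for the regret was recently shown to be optimal in high dimension \cite{Weibel26,MSinha26,Aggarwal26}. In particular, Aggarwal \cite{Aggarwal26} proved that the minimax regret with $Q$ calls is $\Theta(\sqrt T+T/Q^{1/4})$, so that $O(\sqrt T)$ regret costs $\Theta(T^2)$ calls. These results concern learners that play inside $\mK$. The proof in \cite{Aggarwal26} uses this requirement to confine every action to the convex hull of the feasible points seen so far, and so it does not apply to a learner that may step outside.

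Garber and Kretzu propose their model as a compromise between enforcing $\mK$ by projections and treating it as one more soft constraint, as in \cite{MJY12}. This raises a question:
\begin{center}
\emph{How much of the cost of projection-free learning is caused by keeping the hard constraint hard?}
\end{center}
To answer it we give the learner a \emph{tolerance} $\epsilon\geq0$. In the strict version, $\dist(\vx_t,\mK)\leq\epsilon$ in every round. In the lenient version, $\sum_t\dist(\vx_t,\mK)\leq\epsilon T$, which makes $\mK$ a soft constraint. The case $\epsilon=0$ is the model of \cite{GK24}. The two versions turn out to have the same oracle complexity.

\medskip\noindent\textbf{Example I: online semidefinite optimization.} Let $\mK$ be the set of positive semidefinite matrices of trace at most one, a motivating example in \cite{GK24}. An LOO call is an extreme eigenvector computation. An action within Frobenius distance $\epsilon$ of $\mK$ satisfies $\mathbf{X}\succeq-\epsilon\mathbf{I}$, a standard relaxation in approximate semidefinite programming \cite{GH12}. For fixed $\epsilon$ we obtain $O(\sqrt T)$ regret from $O(\log T)$ eigenvector computations over the whole run, in any dimension.

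\medskip\noindent\textbf{Example II: a safety margin.} Suppose $\mK$ contains the ball of radius $\rho$ around the origin and must never be left. Running our algorithms on $(1-\alpha)\mK$ with $\epsilon=\alpha\rho$ gives exactly feasible actions. The guarantees then hold against comparators in $(1-\alpha)\mK$.

\subsection{Contributions (informally stated)}

Normalize the radius of $\mK$ and the Lipschitz constants to one. For a regret target $S$, a violation target $V$ and a tolerance $\epsilon$, define
\begin{equation}\label{eq:law}
\epsilon_f=\epsilon+\frac ST,\qquad \epsilon_g=\epsilon+\frac VT,\qquad
\mQ(T,S,V,\epsilon)=\frac{1}{\epsilon_f^{4}}\log_2\frac{2\epsilon_fT}{S}+\frac{1}{\epsilon_g^{4}}\log_2\frac{2T}{S}.
\end{equation}
Our main result is that $\Theta(\mQ)$ calls are necessary and sufficient, whenever $S\gtrsim\sqrt T$, $V\gtrsim\sqrt{T\log T}$, and $\epsilon_f,\epsilon_g$ are below an absolute constant (Corollary \ref{cor:law}). Table \ref{tab:rates} shows the regime $\epsilon T\geq\max\{S,V\}$, together with its counterpart for adaptive regret.

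\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & entire sequence & every interval\\
\midrule
no soft constraints & $\Theta\big(\epsilon^{-4}\log(2\epsilon T/S)\big)$ & $\Theta\big(\epsilon^{-3}\,T/S\big)$\\[2pt]
time-varying constraints & $\Theta\big(\epsilon^{-4}\log(T/S)\big)$ & $\Theta\big(\epsilon^{-4}\,T/S\big)$\\
\bottomrule
\end{tabular}
\caption{Total number of LOO calls for small $\epsilon$ and $\sqrt T\lesssim S\leq\epsilon T$, when $\widehat{\mK}_{[T]}\neq\emptyset$. In the second row $V\leq\epsilon T$, with $V\gtrsim\sqrt{T\log T}$ on the left and $V\gtrsim T/\sqrt S$ on the right.}\label{tab:rates}
\end{table}

\noindent\textbf{I.} We modify gradient descent so that \emph{every LOO call subtracts a fixed amount from the regret bound}. This gives a first-order algorithm with $O(\sqrt T)$ regret and $O(T^{3/4})$ violation on every interval that has a feasible point, using $O(\epsilon^{-4}\sqrt T)$ calls on that interval. See Section \ref{sec:adaptive}.

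\medskip\noindent\textbf{II.} We spend this negative regret on shrinking the step size, which brings the total number of calls down to $O(\mQ)$. With the budget of $T$ calls used in \cite{GK24}, we get $O(\sqrt T)$ regret and $O(\sqrt{T\log T})$ violation at tolerance $O((\log T/T)^{1/4})$. At zero tolerance we get $O(T^{3/4})$ regret and $O(T^{3/4}\log^{1/4}T)$ violation. This improves on \cite{WWZ25,Sarkar26} and is optimal, including the logarithm. See Section \ref{sec:doubling}.

\medskip\noindent\textbf{III.} We prove matching lower bounds for randomized algorithms that may play anywhere in $\reals^n$, even if they know $\mK$ up to a rotation. To our knowledge these are the first lower bounds for projection-free OCO that do not assume feasible play. They use linear losses fixed in advance, and so they also add to what is known at $\epsilon=0$. The bound of \cite{MSinha26} uses linear losses but covers deterministic learners. The bound of \cite{Aggarwal26} covers randomized learners, but weakens to $\sqrt T+T\min\{Q^{-1/4},(\beta/Q)^{1/3}\}$ for $\beta$-smooth losses. We obtain $T/Q^{1/4}$ for every $\beta\geq0$. Hence average regret $\alpha$ cannot be reached on smooth losses with $O(\alpha^{-3})$ calls independently of the dimension, a possibility raised by Hazan and Minasyan \cite{HM20}. See Section \ref{sec:lower}.

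\medskip
As in \cite{GK24}, we count calls in total rather than per round. The lower bounds use a dimension polynomial in the other parameters, and we do not address the complexity in low dimension. Constants are not optimized.

\section{Preliminaries}

\subsection{Assumptions and notation}

Let $\ball$ be the Euclidean unit ball. We assume that $\zero\in\mK\subseteq\ball$ and that all $f_t,g_t:\reals^n\to\reals$ are convex and $1$-Lipschitz. The case of radius $R$ and Lipschitz constants $G_f,G_g$ follows by rescaling: distances are multiplied by $R$, regrets by $RG_f$ and violations by $RG_g$. We write $\nabla f_t$ and $\nabla g_t$ for subgradients at the played point $\vx_t$, and $Q_I$ for the number of LOO calls made during the rounds of $I$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

Our algorithms observe only $\nabla f_t$, $g_t(\vx_t)$ and $\nabla g_t$. Their guarantees hold for every realized sequence, so the adversary may be adaptive. The lower bounds apply to the following, much larger, class of algorithms.

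\begin{definition}\label{def:alg}
An \emph{instance} consists of a dimension $n$, a set $\mK$, an exact LOO for $\mK$, and a fixed sequence $(f_t,g_t)_{t\in[T]}$ with $\widehat{\mK}_{[T]}\neq\emptyset$. Consider a measurable randomized algorithm that knows $n$ and $T$, may query the LOO at any time, may play any point of $\reals^n$, and sees $f_t,g_t$ in full after round $t$. It is an \emph{$(S,V,\epsilon)$-algorithm with budget $Q$} if, on every instance,
\[
\E[\Reg_{[T]}]\leq S,\qquad \E[\Viol_{[T]}]\leq V,\qquad \E\Big[\sum_{t=1}^T\dist(\vx_t,\mK)\Big]\leq\epsilon T,
\]
and its expected number of LOO calls is at most $Q$. It is \emph{adaptive} if also $\E[\Reg_I]\leq S$ for every interval $I$.
\end{definition}

\subsection{Approximately-feasible projections via linear optimization}

Our algorithms access $\mK$ only through the approximately-feasible projection of Garber and Kretzu \cite{GK22,GK23}. The following is Lemma 2.2 in \cite{GK24}, with radius $1$ and with their accuracy parameter set to $\mu^2/3$.

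\begin{lemma}[\cite{GK23,GK24}]\label{lem:afp}
There is a deterministic procedure $\afp(\vy,\vc,\mu)$ which, given $\vy\in\reals^n$, $\vc\in\mK$ and $\mu>0$, returns $(\vc',\vy')\in\mK\times\reals^n$ such that $\norm{\vc'-\vy'}\leq\mu$ and $\norm{\vy'-\vu}\leq\norm{\vy-\vu}$ for all $\vu\in\mK$. Its number of LOO calls is at most
\[
\frac{81}{\mu^2}\max\left\{2.25\log\frac{3\norm{\vy-\vc}^2}{\mu^2}+1,\;0\right\}.
\]
\end{lemma}

The procedure consists of Frank--Wolfe steps. Accordingly, both algorithms below use $O(n)$ memory, and $O(n)$ arithmetic operations per round and per LOO call.

\section{Buffered Gradient Algorithm with Adaptive Regret Guarantees}\label{sec:adaptive}

The obvious use of a tolerance is to run online gradient descent \cite{Zinkevich03}, collect the recent steps in a buffer $\vb$, and project only when the buffer is long. The number of projections is then governed by the length of the path. An adversary can push the iterate back and forth, forcing one projection after another while the learner gains nothing.

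Algorithm \ref{alg:buffer} makes one change: the point it proposes counts the buffer \emph{twice}. If the buffer becomes long, the second copy has moved in a profitable direction. That copy is discarded at the next projection, so a reversal cannot take the profit back. The extrapolation resembles optimistic gradient methods \cite{RS13}, but it needs no predictability of the gradients.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE \textbf{Data:} parameter $\mu\in(0,1/6]$
\STATE $\vc,\vy,\vb\gets\zero$
\FOR{$t=1,2,\dots$}
\STATE Output the proposal $\vz_t\gets\vy+2\vb$ and the feasible point $\vc_t\gets\vc$
\STATE Receive a step vector $\va_t\in\reals^n$ and set $\vb\gets\vb-\va_t$
\IF{$\norm{\vb}>\mu$}
\STATE $(\vc,\vy)\gets\afp(\vy+\vb,\vc,\mu)$, then $\vb\gets\zero$ \COMMENT{flush}
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{LOO-based Buffered Gradient Method}\label{alg:buffer}
\end{algorithm}

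\begin{theorem}\label{thm:adaptive}
Let $\sqrt T\leq S\leq T$ and $0<\epsilon\leq1/2$. Run Algorithm \ref{alg:buffer} with $\mu=\epsilon/3$, play $\vx_t=\vz_t$, and use the steps
\[
\va_t=\tfrac1S\nabla f_t+\tfrac14\,g_t^+(\vx_t)\,\nabla g_t .
\]
Then $\dist(\vx_t,\mK)\leq\epsilon$ for all $t$, and every interval $I$ with $\widehat{\mK}_I\neq\emptyset$ satisfies
\[
\Reg_I\leq5S,\qquad \Viol_I\leq7\Big(\sqrt{|I|}+\frac{|I|}{\sqrt S}\Big),\qquad Q_I=O\Big(\epsilon^{-4}\Big(1+\frac{|I|}{S}\Big)\Big).
\]
If $g_t\equiv0$ for all $t$, then $Q_{[T]}=O(\epsilon^{-3}T/S)$.
\end{theorem}

The constraint step is a damped Polyak step \cite{Polyak69}, and we control the violation through its squares, as in \cite{YL18}. The new ingredient is the next lemma. It is the usual inequality of projected gradient descent, with the oracle calls added on the left.

\begin{lemma}\label{lem:master}
For any step vectors, Algorithm \ref{alg:buffer} satisfies $\vc_t\in\mK$ and $\norm{\vz_t-\vc_t}\leq3\mu$. For every interval $I$ and every $\vu\in\mK$,
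\begin{equation}\label{eq:master}
\sum_{t\in I}\va_t^\top(\vz_t-\vu)+\frac{\mu^4}{1080}\,Q_I\;\leq\;3+\sum_{t\in I}\norm{\va_t}^2 .
\end{equation}
Moreover, $Q_{[T]}\leq540\mu^{-3}\sum_{t=1}^T\norm{\va_t}$.
\end{lemma}

\begin{proof}
At the start of each round $\vc\in\mK$, $\norm{\vy-\vc}\leq\mu$ and $\norm{\vb}\leq\mu$. This gives the first claim.

Consider a flush and let $\zeta=\norm{\vb}/\mu>1$. Since $\norm{\vy+\vb-\vc}\leq2\norm{\vb}$, Lemma \ref{lem:afp} bounds its number of calls by
\begin{equation}\label{eq:flush}
\frac{81}{\mu^2}\big(2.25\log(12\zeta^2)+1\big)\leq\frac{81}{\mu^2}\big(6.6+4.5(\zeta-1)\big)\leq\frac{540\norm{\vb}}{\mu^3}\leq\frac{540\norm{\vb}^2}{\mu^4}.
\end{equation}
The flushed buffers are sums over disjoint sets of steps, so the last claim follows from the triangle inequality.

For \eqref{eq:master}, define the potential
\[
\Phi=\tfrac12\norm{\vy+\vb-\vu}^2+\tfrac12\norm{\vb}^2\geq0 .
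\]
At the start of a round, $\Phi\leq\frac12(2+2\mu)^2+\frac12\mu^2<3$. The update $\vb\gets\vb-\va_t$ changes $\Phi$ by exactly
\[
-\va_t^\top(\vy+\vb-\vu)-\va_t^\top\vb+\norm{\va_t}^2=-\va_t^\top(\vz_t-\vu)+\norm{\va_t}^2 .
\]
A flush does not increase the first term of $\Phi$, by Lemma \ref{lem:afp}, and it sets the second term to zero. So it decreases $\Phi$ by at least $\frac12\norm{\vb}^2$. By \eqref{eq:flush}, this is at least $\mu^4/1080$ times the number of calls it makes. Summing the changes of $\Phi$ over $I$ proves \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
The distance bound is part of Lemma \ref{lem:master}. Let $\vu\in\widehat{\mK}_I$ attain the minimum in \eqref{eq:metrics}. For $t\in I$, convexity and $g_t(\vu)\leq0$ give
\[
\va_t^\top(\vx_t-\vu)\geq\frac{f_t(\vx_t)-f_t(\vu)}{S}+\frac{g_t^+(\vx_t)^2}{4},
\qquad\text{while}\qquad
\norm{\va_t}^2\leq\frac{2}{S^2}+\frac{g_t^+(\vx_t)^2}{8}.
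\]
Substituting into \eqref{eq:master} and using $S^2\geq T$,
\[
\frac{\Reg_I}{S}+\frac18\sum_{t\in I}g_t^+(\vx_t)^2+\frac{\mu^4}{1080}Q_I\leq5 .
\]
Thus $\Reg_I\leq5S$. Since $\norm{\vx_t-\vu}\leq5/2$, we also have $\Reg_I\geq-5|I|/2$. Hence each of the other two terms is at most $5(1+|I|/S)$. This bounds $Q_I$, and the Cauchy--Schwarz inequality gives $\Viol_I\leq\sqrt{40|I|(1+|I|/S)}$, which implies the stated bound. Finally, if $g_t\equiv0$ then $\norm{\va_t}\leq1/S$, and the last claim of Lemma \ref{lem:master} applies.
\end{proof}

\section{Doubling-based Algorithm with Logarithmically Many Oracle Calls}\label{sec:doubling}

By \eqref{eq:master}, a run that has made a large multiple of $\mu^{-4}$ calls has negative regret against every comparator. When only the entire sequence matters, this surplus pays for a restart in which the losses get half the step size. The same is true of a run that has accumulated a large violation. The latter is a restart form of the growing penalty of Sinha and Vaze \cite{SV24}. Algorithm \ref{alg:doubling} tracks both quantities in one counter $\Psi$.

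\begin{algorithm}[ht]
\begin{algorithmic}
\STATE \textbf{Data:} parameters $T,S,V,\epsilon$; let $\nu=V/T$
\FOR{epochs $k=0,1,\dots$, stopping after round $T$}
\STATE $S_k\gets2^kS$, \ $\sigma_k\gets\min\{S_k/T,\nu\}$, \ $\mu_k\gets(\epsilon+\sigma_k)/3$, \ $\Psi\gets0$
\STATE Start a new copy of Algorithm \ref{alg:buffer} with parameter $\mu_k$
\WHILE{$\Psi<12$}
\STATE Move to the next round $t$ and obtain $\vz_t,\vc_t$ from the copy
\STATE Play $\vx_t\gets\vc_t+\frac{\epsilon}{\epsilon+\sigma_k}(\vz_t-\vc_t)$
\STATE Give the copy the step $\va_t\gets\frac1{S_k}\nabla f_t+\frac\nu2\,\mathbf{1}\{g_t(\vx_t)>2\nu\}\,\nabla g_t$
\STATE $\Psi\gets\Psi+\frac\nu2\big(g_t(\vx_t)-2\nu\big)^++\frac{\mu_k^4}{1080}Q_{\{t\}}$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\caption{LOO-based Buffered Gradient Method with Doubling}\label{alg:doubling}
\end{algorithm}

\begin{theorem}\label{thm:doubling}
Suppose $\widehat{\mK}_{[T]}\neq\emptyset$. Let $\sqrt T\leq S\leq T$, $0<V\leq T/4$ and $0\leq\epsilon\leq1/4$, and put $L=\log_2(2T/S)$. Algorithm \ref{alg:doubling} satisfies $\dist(\vx_t,\mK)\leq\epsilon$ for all $t$, and
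\[
\Reg_{[T]}\leq6S,\qquad\Viol_{[T]}\leq2V+\frac{25LT}{V},\qquad Q_{[T]}=O\big(\mQ(T,S,V,\epsilon)\big).
\]
In particular, $\Viol_{[T]}\leq27V$ if $V\geq\sqrt{LT}$.
\end{theorem}

For $\epsilon>0$ we have $\mQ\leq2L\epsilon^{-4}$. So $O(\epsilon^{-4}\log T)$ calls give $O(\sqrt T)$ regret and $O(\sqrt{T\log T})$ violation. The proof rests on the following bound for a single epoch.

\begin{lemma}\label{lem:epoch}
Let $I_k$ be the set of rounds of epoch $k$, and let $\Psi_k$ be the value of $\Psi$ at its end. For every $\vu\in\widehat{\mK}_{[T]}$,
\[
\sum_{t\in I_k}\big(f_t(\vx_t)-f_t(\vu)\big)\leq(6-\Psi_k)\,S_k .
\]
\end{lemma}

\begin{proof}
We have $0<\mu_k\leq1/6$, so Lemma \ref{lem:master} applies. It gives $\norm{\vz_t-\vc_t}\leq\epsilon+\sigma_k$, and therefore
\begin{equation}\label{eq:round}
\norm{\vx_t-\vc_t}\leq\epsilon,\qquad\norm{\vx_t-\vz_t}\leq\sigma_k .
\end{equation}
By convexity, \eqref{eq:round} and the definition of $\sigma_k$,
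\[
\nabla f_t^\top(\vz_t-\vu)\geq f_t(\vx_t)-f_t(\vu)-\frac{S_k}{T},\qquad
\nabla g_t^\top(\vz_t-\vu)\geq g_t(\vx_t)-\nu .
\]
Since $S_k^2\geq T$, we also have $\norm{\va_t}^2\leq\frac2T+\frac{\nu^2}{2}\mathbf{1}\{g_t(\vx_t)>2\nu\}$. Together these give
\[
\va_t^\top(\vz_t-\vu)-\norm{\va_t}^2\geq\frac{f_t(\vx_t)-f_t(\vu)}{S_k}+\frac\nu2\big(g_t(\vx_t)-2\nu\big)^+-\frac3T .
\]
Summing over $I_k$ and applying \eqref{eq:master} yields $S_k^{-1}\sum_{t\in I_k}(f_t(\vx_t)-f_t(\vu))+\Psi_k\leq6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:doubling}]
The distance bound follows from \eqref{eq:round}. Let $\vu\in\widehat{\mK}_{[T]}$, and let $k^*$ be the epoch containing round $T$. For $k<k^*$ we have $\Psi_k\geq12$, so Lemma \ref{lem:epoch} gives
\[
\sum_{t=1}^T\big(f_t(\vx_t)-f_t(\vu)\big)\leq6S_{k^*}-6\sum_{k<k^*}S_k=6S .
\]

Next we count the epochs. Since $\norm{\vx_t-\vu}\leq9/4$, the sum in Lemma \ref{lem:epoch} is at least $-9T/4$. If $k^*\geq1$, applying the lemma to epoch $k^*-1$ gives $6S_{k^*-1}\leq9T/4$. In all cases $S_{k^*}\leq T$, so there are $k^*+1\leq L$ epochs.

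Before the last round of an epoch we have $\Psi<12$. In the last round $g_t(\vx_t)\leq9/4\leq1/\nu$. Hence $\sum_{t\in I_k}(g_t(\vx_t)-2\nu)^+\leq25/\nu$, and
\[
\Viol_{[T]}\leq2\nu T+\frac{25L}{\nu}=2V+\frac{25LT}{V}.
\]

It remains to count the calls. A flushed buffer has norm at most $\mu_k+\norm{\va_t}\leq2$. By \eqref{eq:flush}, a single round then makes at most $1080\mu_k^{-4}$ calls. Thus $Q_{I_k}\leq13\cdot1080\,\mu_k^{-4}$. By the definition of $\mu_k$,
\[
\sum_{k\leq k^*}(3\mu_k)^{-4}\leq L\epsilon_g^{-4}+\sum_{k\geq0}\Big(\epsilon+\frac{2^kS}{T}\Big)^{-4}.
\]
In the last sum, at most $\log_2(2\epsilon_fT/S)$ terms have $2^kS/T\leq\epsilon_f$, and each is at most $\epsilon_f^{-4}$. The remaining terms sum to at most $\frac{16}{15}\epsilon_f^{-4}$. Hence $Q_{[T]}=O(\mQ)$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $S\geq1$, $V>0$ and $\epsilon\geq0$ satisfy $\epsilon_f\leq1/300$. Consider any $(S,V,\epsilon)$-algorithm with budget $Q$.
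\begin{enumerate}
\item[(A)] We have $Q=\Omega\big(\epsilon_f^{-4}\log_2(2\epsilon_fT/S)\big)$. If the algorithm is adaptive, then $Q=\Omega(\epsilon_f^{-3}T/S)$.
\item[(B)] Suppose also $\epsilon_g\leq1/300$. Then $Q=\Omega\big(\epsilon_g^{-4}\log_2(2T/S)\big)$. If the algorithm is adaptive, then $Q=\Omega(\epsilon_g^{-4}T/S)$.
\end{enumerate}
The bounds hold already for linear losses and constraints, with $g_t\equiv0$ in (A), in a dimension polynomial in $T$ and $1/\epsilon_g$.
\end{theorem}

Together with Theorems \ref{thm:adaptive} and \ref{thm:doubling}, this gives all entries of Table \ref{tab:rates}. For the upper-left entry, run Algorithm \ref{alg:doubling} with $V=T/4$, so that the first term of $\mQ$ dominates. It also gives our main result.

\begin{corollary}\label{cor:law}
\begin{enumerate}
\item[(i)] If $S\geq6\sqrt T$, $V\geq27\sqrt{T\log_2(2T)}$ and $\epsilon_f,\epsilon_g\leq1/300$, then the least budget of an $(S,V,\epsilon)$-algorithm is $\Theta(\mQ(T,S,V,\epsilon))$.
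\item[(ii)] For large $T$, every $(S,V,\epsilon)$-algorithm with budget $T$ and $S\leq T^{0.99}$ has
\[
\epsilon T+V=\Omega\big(T^{3/4}\log^{1/4}T\big).
\]
This order is attained with $\epsilon=0$ and $S=O(T^{3/4})$. It is also attained with $S=O(\sqrt T)$ and $V=O(\sqrt{T\log T})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm:doubling} with $S/6$ and $V/27$, which changes $\mQ$ by at most a constant factor. Parts (A) and (B) of Theorem \ref{thm:lower} match the two terms of $\mQ$.

For the lower bound in (ii) we may assume $S=T^{0.99}$, $V\geq1$ and $\epsilon_g\leq1/600$. Part (B) then gives $\epsilon_g^{-4}\log T=O(T)$. For the upper bounds, apply Theorem \ref{thm:doubling} with
\[
(S,V,\epsilon)=\big(CT^{3/4},\,CT^{3/4}\log^{1/4}T,\,0\big)
\quad\text{or}\quad
\big(\sqrt T,\,\sqrt{T\log_2(2T)},\,C(\log T/T)^{1/4}\big).
\]
In both cases $\mQ=O(T/C^4)$, so at most $T$ calls are made if the constant $C$ is large enough.
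\end{proof}

The idea of the proof of Theorem \ref{thm:lower} is as follows. We build a chain of $N$ vertices, which the oracle reveals in order. For each $s$, two vectors of norm at most one take the \emph{same} value on every vertex: zero on the first $s$ vertices, and about $N^{-1/4}$ on the others. The vector $\vp_s$ uses only coordinates revealed up to step $s$, and it serves as a reward. The vector $\vh_s$ uses only coordinates that are still hidden. A learner that has not passed step $s$ plays almost orthogonally to $\vh_s$. It therefore either misses the reward or moves away from the hyperplane $(\vp_s-\vh_s)^\top\vx=0$, which contains all the vertices.

To hide coordinates we use the classical device of a randomly rotated chain with small decreasing offsets \cite{Nem94,WS17,CDHS20}. The part specific to our problem is the pair $\vp_s,\vh_s$.

\subsection{The hard set}

Fix an integer $m\geq2$, and let $\theta=1/m$, $N=m^2$ and $\gamma=\sqrt\theta=N^{-1/4}$. Given orthonormal vectors $\ve_0,\ve_1,\dots,\ve_N,\ve'_1,\dots,\ve'_N$, define for $1\leq i\leq N$ and $0\leq s<N$
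\begin{gather*}
\vw_i=\ve_0+\theta\sum_{l=1}^{i-1}(\ve_l+\ve'_l)-\ve_i+\ve'_i,\\
\vp_s=\gamma\Big((1+\theta)^{-s}\ve_0+\sum_{l=1}^{s}(1+\theta)^{l-s-1}\ve_l\Big),\qquad
\vh_s=\gamma\sum_{l=s+1}^{N}(1-\theta)^{l-s-1}\ve'_l .
\end{gather*}

\begin{lemma}\label{lem:chain}
We have $\norm{\vw_i}^2\leq5$, $\norm{\vp_s}\leq1$, $\norm{\vh_s}\leq1$, and
$\vp_s^\top\vw_i=\vh_s^\top\vw_i=\gamma\,\mathbf{1}\{i>s\}$.
\end{lemma}

\begin{proof}
For the norms,
\[
\norm{\vw_i}^2\leq3+2\theta^2N=5,\qquad
\norm{\vp_s}^2\leq\theta+\frac{\theta}{(1+\theta)^2-1}\leq1,\qquad
\norm{\vh_s}^2\leq\frac{\theta}{1-(1-\theta)^2}\leq1 .
\]
For $0\leq j\leq s$, summing a geometric series gives
\[
(1+\theta)^{-s}+\theta\sum_{l=1}^{j}(1+\theta)^{l-s-1}=(1+\theta)^{j-s}.
\]
If $i\leq s$, taking $j=i-1$ shows that $\vp_s^\top\vw_i/\gamma=(1+\theta)^{i-1-s}-(1+\theta)^{i-s-1}=0$. If $i>s$, taking $j=s$ shows that $\vp_s^\top\vw_i/\gamma=1$.

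For $i\leq s$, the vectors $\vh_s$ and $\vw_i$ have disjoint supports. For $i>s$,
\[
\vh_s^\top\vw_i/\gamma=\theta\sum_{l=s+1}^{i-1}(1-\theta)^{l-s-1}+(1-\theta)^{i-s-1}=1.\qedhere
\]
\end{proof}

Take $J$ mutually orthogonal copies of this system and let $M=JN$. The $J(2N+1)\leq3M$ basis vectors are drawn as a uniformly random orthonormal frame in $\reals^n$. In copy $k\in[J]$, we assign to $\ve_l$ and $\ve'_l$ the \emph{level} $(k-1)N+l$, and we write $\ve_0^{(k)}$ for its vector $\ve_0$. We also add $(k-1)N$ to the indices of its vectors $\vw_i,\vp_s,\vh_s$. This defines $\vw_j$ for $1\leq j\leq M$, and $\vp_s,\vh_s$ for $0\leq s<M$.

Let $\mP_s$ be the orthogonal projector onto the basis vectors of level at most $s$. The construction has three properties.
\begin{enumerate}
\item[(P1)] The vectors $\vw_s$ and $\vp_s$ involve only levels at most $s$, and $\vh_s$ involves only levels above $s$.
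\item[(P2)] Let $j>s$. If $\vw_j$ and $\vw_{s+1}$ belong to the same copy, then $\mP_s\vw_j=\mP_s\vw_{s+1}$. Otherwise $\mP_s\vw_j=\zero$.
\item[(P3)] We have $\vp_s^\top\vw_j=\vh_s^\top\vw_j$. This value is $\gamma$ if $j>s$ and $\vp_s,\vw_j$ belong to the same copy, and it is $0$ otherwise.
\end{enumerate}
Define
\[
\beta_j=\frac13-\frac{j}{12M}\in\Big[\frac14,\frac13\Big],\qquad\vv_j=\beta_j\vw_j,\qquad r=\frac{\gamma}{200},\qquad
\mK=\mathrm{conv}\big(r\ball\cup\{\vv_1,\dots,\vv_M\}\big).
\]
Then $\zero\in\mK\subseteq\ball$. We write a query as a request to maximize $\vq^\top\vx$ over $\mK$. The oracle returns the first maximizer in the list $\vv_0,\vv_1,\dots,\vv_M$, where $\vv_0=r\vq/\norm{\vq}$, or $\vv_0=\zero$ if $\vq=\zero$. This is an exact LOO. The small ball absorbs queries in random directions, which would otherwise reach late vertices. Put $\xi=r/(4M)$.

\begin{lemma}\label{lem:step}
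Let $0\leq s<M$. If $|\vq^\top(\vw_j-\mP_s\vw_j)|\leq\xi\norm{\vq}$ for all $j$, then the reply to $\vq$ is one of $\vv_0,\dots,\vv_{s+1}$.
\end{lemma}

\begin{proof}
We may assume $\norm{\vq}=1$. Suppose the reply is $\vv_j$ with $j\geq s+2$. Then $\vq^\top\vv_j>r$, so $\vq^\top\vw_j>3r$, and $\alpha:=\vq^\top\mP_s\vw_j>3r-\xi>2r$. In particular $\mP_s\vw_j\neq\zero$, so $\mP_s\vw_j=\mP_s\vw_{s+1}$ by (P2). Therefore
\[
\vq^\top(\vv_{s+1}-\vv_j)\geq(\beta_{s+1}-\beta_j)\,\alpha-\frac{2\xi}{3}>\frac{2r}{12M}-\frac{r}{6M}=0,
\]
a contradiction.
\end{proof}

\subsection{The reward available to a learner with few calls}

Assume $J\leq T$. Let $\tau=\lfloor T/J\rfloor$ and $T'=J\tau\geq T/2$. Split $[T']$ into consecutive intervals $I_1,\dots,I_J$ of length $\tau$. The adversary moves a pointer along the chain at the constant speed $\lambda=N/\tau=M/T'$:
\[
\pi_0=0,\qquad\pi_t=\lceil\lambda t\rceil-1\quad(1\leq t\leq T').
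\]
For $t\in I_k$ we have $(k-1)N\leq\pi_t<kN$, so $\vp_{\pi_t}$ belongs to copy $k$. Also,
\begin{equation}\label{eq:speed}
\pi_t-\pi_{t'}+1\geq\lambda(t-t')\qquad\text{for }0\leq t'<t\leq T'.
\end{equation}

\begin{lemma}\label{lem:reward}
Let $n\geq3M+170(M^2+T)/\xi^2$. Suppose that for each $t\leq T'$ the functions $f_t,g_t$ are determined by the basis vectors of level at most $\pi_t$. Then every algorithm that makes at most $Q$ calls in expectation satisfies
\[
\E\sum_{t=1}^{T'}\big(\vp_{\pi_t}^\top\vx_t\big)^+\leq2\,\E\sum_{t=1}^{T'}\dist(\vx_t,\mK)+\gamma T'\Big(\frac1{50}+\frac{Q}{3M}\Big),
\]
where the expectation is over the frame and the seed of the algorithm.
\end{lemma}

\begin{proof}
We compare the real game with an auxiliary game, run with the same frame and seed. The auxiliary game keeps a counter $s$, initially $0$. On each query it sets $s\gets\min\{s+1,M\}$ and replies with the first maximizer among $\vv_0,\dots,\vv_s$. Immediately after the action of round $t$ it sets $s\gets\max\{s,\pi_t\}$ and reveals $f_t,g_t$. By (P1), until the counter exceeds a given value $s$, the auxiliary game depends only on the seed and on the basis vectors of level at most $s$. Call round $t$ \emph{ahead} if the counter exceeds $\pi_t$ when its action is played.

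\emph{The two games agree with high probability.} For $s<M$, at most one query is issued while the counter equals $s$. Call it $\vq_s$, and set $\vq_s=\zero$ if there is none. Let $\vx_t^\circ$ be the action of round $t$ in the auxiliary game if that round is played and is not ahead, and let $\vx_t^\circ=\zero$ otherwise. Then $\vq_s$ is a function of the seed and the levels at most $s$. Likewise, $\vx_t^\circ$ is a function of the seed and the levels at most $\pi_t$. Let $\mE$ be the event that
\[
|\vq_s^\top(\vw_j-\mP_s\vw_j)|\leq\xi\norm{\vq_s}\quad(0\leq s<M,\ j\in[M]),
\qquad
|\vh_{\pi_t}^\top\vx_t^\circ|\leq\xi\norm{\vx_t^\circ}\quad(t\in[T']).
\]
Condition on the seed and the levels at most $s$. The vector $\vw_j-\mP_s\vw_j$ is then uniform on a sphere of radius at most $\sqrt5$, in a subspace of dimension at least $n-3M$. By (P1), the same holds for $\vh_s$. The inner product of either vector with a fixed unit vector thus has second moment at most $5/(n-3M)$. Chebyshev's inequality and a union bound give
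\[
\Pr[\mE^c]\leq\frac{5(M^2+T)}{\xi^2(n-3M)}\leq0.03 .
\]
On $\mE$, Lemma \ref{lem:step} shows that every reply in the auxiliary game is the reply of the true oracle. (Once the counter equals $M$, this holds by definition.) By induction, the two games coincide on $\mE$ through round $T'$.

\emph{Few rounds are ahead.} Work on $\mE$. Let $C(t',t)$ be the number of calls between the actions of rounds $t'$ and $t$, counted from the start if $t'=0$. When the action of round $t$ is played, the counter is at most $\max_{0\leq t'<t}\{\pi_{t'}+C(t',t)\}$. So if $t$ is ahead, then by \eqref{eq:speed} some $t'<t$ satisfies
\[
C(t',t)\geq\pi_t-\pi_{t'}+1\geq\lambda(t-t').
\]
Take such an interval $(t',t]$ for the last round that is ahead, then for the last such round not exceeding $t'$, and so on. These intervals are disjoint and cover all rounds that are ahead. The number of these rounds is therefore at most the number of calls divided by $\lambda$. Hence
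\begin{equation}\label{eq:ahead}
\E\big[\mathbf{1}_{\mE}\cdot\#\{t\leq T':t\text{ is ahead}\}\big]\leq\frac{Q}{\lambda}=\frac{QT'}{M}.
\end{equation}

\emph{The reward.} Write $\delta_t=\dist(\vx_t,\mK)$. By (P3), $\vp_{\pi_t}^\top\vx\leq\gamma/3$ on $\mK$. So in every round,
\[
\vp_{\pi_t}^\top\vx_t\leq\gamma/3+\delta_t .
\]
The vectors $\vp_{\pi_t}$ and $\vh_{\pi_t}$ are orthogonal, so their difference has norm at most $\sqrt2$. By (P3) this difference is orthogonal to $\vv_1,\dots,\vv_M$, and so $(\vp_{\pi_t}-\vh_{\pi_t})^\top\vx\leq\sqrt2\,r$ on $\mK$. Suppose $\mE$ holds and $t$ is not ahead. Then $\vx_t=\vx_t^\circ$, and since $\norm{\vx_t}\leq1+\delta_t$,
\[
\vp_{\pi_t}^\top\vx_t=(\vp_{\pi_t}-\vh_{\pi_t})^\top\vx_t+\vh_{\pi_t}^\top\vx_t\leq\sqrt2\,(r+\delta_t)+\xi(1+\delta_t)\leq2r+2\delta_t .
\]
Combining these two bounds with \eqref{eq:ahead},
\[
\E\sum_{t=1}^{T'}\big(\vp_{\pi_t}^\top\vx_t\big)^+\leq2\,\E\sum_{t=1}^{T'}\delta_t+2rT'+\frac\gamma3\Big(0.03\,T'+\frac{QT'}{M}\Big).
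\]
The lemma follows since $2r=\gamma/100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We treat all cases together.

\emph{Parameters.} In case (A) let $\bar\epsilon=\epsilon_f$ and $\Lambda=4\epsilon_fT/S$. In case (B) let $\bar\epsilon=\epsilon_g$ and $\Lambda=T/(50S)$. In both cases $4\leq\Lambda\leq T$. Set $m=\lfloor(200\bar\epsilon)^{-2}\rfloor\geq2$, so that $\gamma\geq200\bar\epsilon$ and $N=\Theta(\bar\epsilon^{-4})$. For the bounds on general algorithms, let
\[
J=\lfloor\log_2\Lambda\rfloor\qquad\text{and}\qquad\omega_k=2^{k-J}\quad(k\in[J]).
\]
For the bounds on adaptive algorithms, let $J=\lfloor\Lambda\rfloor$ and $\omega_k=1$. Take the least $n$ allowed by Lemma \ref{lem:reward}. We show that $Q\geq M/6=JN/6$, which implies all four bounds.

\emph{The instance.} Let $t\in I_k$. In case (A) put $\vd_t=\vp_{\pi_t}$ and $\kappa=1$. In case (B) put $\vd_t=\ve_0^{(k)}$ and $\kappa=\gamma$. In both cases
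\begin{equation}\label{eq:kappa}
\kappa\Lambda S\leq\gamma T/50 .
\end{equation}
Define
\[
f_t(\vx)=-\omega_k\,\vd_t^\top\vx,\qquad g_t(\vx)=\tfrac12(\kappa\vd_t-\vp_{\pi_t})^\top\vx,
\]
and let $f_t=g_t=0$ for $t>T'$. These functions are linear, $1$-Lipschitz, and determined by the levels at most $\pi_t$. In case (A), $g_t\equiv0$.

Let $\vu_k=\vv_{kN}$, the last vertex of copy $k$. By (P3), $g_t(\vu_k)=0$ for all $t\in[T]$. Moreover, $\kappa\vd_t^\top\vu_k\geq\gamma/4$ for $t\in I_k$, and $\vd_t^\top\vu_k=0$ for $t\in[T']\setminus I_k$. So every frame gives an instance in the sense of Definition \ref{def:alg}. The guarantees of the algorithm therefore also hold on average over the frame.

\emph{Few calls give little reward.} Define
\[
G_k=\E\sum_{t\in I_k}\Big(\big(\vp_{\pi_t}^\top\vx_t\big)^++2g_t^+(\vx_t)\Big).
\]
Then $G_k\geq0$ and $G_k\geq\E\sum_{t\in I_k}\kappa\vd_t^\top\vx_t$. The expected violation is $0$ in case (A) and at most $V$ in case (B). So Lemma \ref{lem:reward} gives
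\begin{equation}\label{eq:upperG}
\sum_{k=1}^JG_k\leq2\bar\epsilon T+\gamma T'\Big(\frac1{50}+\frac{Q}{3M}\Big).
\end{equation}

\emph{Small regret requires much reward.} We claim that
\begin{equation}\label{eq:lowerG}
\frac{\gamma T'}{4}\leq2\sum_{k=1}^JG_k+\kappa\Lambda S .
\end{equation}
For an adaptive algorithm, comparing with $\vu_k$ on $I_k$ gives $\gamma\tau/4-G_k\leq\kappa S$. Summing over the $J\leq\Lambda$ intervals proves \eqref{eq:lowerG}.

For a general algorithm, fix $k$ and replace all functions after $I_k$ by zero. This does not change the actions up to the end of $I_k$. Comparing with $\vu_k$ on the entire modified sequence gives
\[
\omega_k\frac{\gamma\tau}{4}-\sum_{i\leq k}\omega_iG_i\leq\kappa S .
\]
Divide by $\omega_k$ and sum over $k$. Since $G_i\geq0$, $\sum_{k\geq i}\omega_i/\omega_k\leq2$ and $\sum_k1/\omega_k\leq2^J\leq\Lambda$, we again obtain \eqref{eq:lowerG}.

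Finally, combine \eqref{eq:kappa}, \eqref{eq:upperG} and \eqref{eq:lowerG}. Using $4\bar\epsilon\leq\gamma/50$ and $T\leq2T'$, and dividing by $\gamma T'$,
\[
\frac14\leq\frac1{25}+\frac1{25}+\frac{2Q}{3M}+\frac1{25}.
\]
Hence $Q\geq M/6$.
\end{proof}

\end{document}
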